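# m-Sharpness in Reverse: Micro-Batching and Reweighting Pull SAM in Opposite Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization with micro-batches (m-SAM) regularizes more strongly as the micro-batch size $m$ decreases, and Reweighted SAM (RW-SAM) was designed to imitate this effect with a single perturbation. We ask whether these methods select the same minimum. We study overparameterized matrix completion with label noise, in the limit of small learning rate, small radius and orthogonal per-sample gradients. The task is to predict all but an $\varepsilon$ fraction of an $N\times N$ matrix of max-norm $K$ under an arbitrary sampling distribution. Up to one logarithm, the worst-case sample complexity of m-SAM is $K^2N(\varepsilon^{-2}+m^{-1}\varepsilon^{-3})$, so smaller micro-batches can be polynomially worse. Large-batch RW-SAM needs only $K^2N\varepsilon^{-1}$ samples up to logarithms. This rate is optimal, and no micro-batch size attains it.

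## 1 Introduction

Consider a training loss $f$ that averages per-sample losses $f_j$, and write $f_{\mathcal I}$ for the average over a set $\mathcal I$ of samples. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) evaluates its descent gradient after a short ascent step. We study a two-parameter family of such methods. At each step, a batch $\gamma$ of independent uniform samples is split into micro-batches $\mathcal I$ of size $m$, and

$$x_{k+1}=x_k-\frac{\eta m}{|\gamma|}\sum_{\mathcal I}\nabla f_{\mathcal I}\Big(x_k+\rho\,\frac{g_{\mathcal I}}{\|g_{\mathcal I}\|}\Big),\qquad g_{\mathcal I}=\frac{\sum_{j\in\mathcal I}e^{\lambda \hat g_j}\,\nabla f_j(x_k)}{\sum_{j\in\mathcal I}e^{\lambda \hat g_j}}.\tag{1}$$

Here $\lambda\ge0$. The score $\hat g_j=(Q^{-1}\sum_{r\le Q}\langle\xi_r,\nabla f_j\rangle^2)^{1/2}$ estimates $\|\nabla f_j\|$ from $Q$ fresh Rademacher probes shared by the batch. We write $Q=\infty$ when the exact norm is used.

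**m-SAM and RW-SAM.** The case $\lambda=0$ is *m-SAM*. In experiments it generalizes better for smaller $m$, which is known as *m-sharpness*. Luo et al. (2025) trace this to the term $\rho\,\mathbb E\|\nabla f_{\mathcal I}\|$ in its implicit objective, which grows as $m$ decreases. Small micro-batches are expensive, so they propose *RW-SAM* as a substitute. It is the case $m=|\gamma|$, $\lambda>0$.

That account concerns the strength of the regularizer. When there are many global minima, its shape matters too. *Do m-SAM and RW-SAM end at the same minimum, and how many samples does each need for that minimum to generalize?*

We answer this for matrix completion. The table gives the sample complexity in units of $K^2N$, up to logarithms.

| m-SAM, $m=1$ | m-SAM, $m\le1/\varepsilon$ | m-SAM, $m\ge1/\varepsilon$ | Large-batch RW-SAM |
|:-:|:-:|:-:|:-:|
| $\varepsilon^{-3}$ | $m^{-1}\varepsilon^{-3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

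We make three contributions:

- We derive the flow of (1) along the minima. Decreasing $m$ moves regularization away from the sharpest samples, and reweighting moves it toward them.
- We prove nearly matching upper and lower bounds for m-SAM at every $m$. Although its regularizer is nonconvex, both bounds hold for the limit reached from every invertible initial minimum.
- We prove that RW-SAM attains the optimal rate up to logarithms, even with one probe. This is unconditional in the large-batch limit. For finite batches of size at least $C\varepsilon^{-1}\log(1/\varepsilon)$, it holds whenever the flow converges.

## 2 Related Work

**Sharpness-Aware Minimization.** Foret et al. (2021) and Andriushchenko and Flammarion (2022) documented m-sharpness. Compagnoni et al. (2023) and Luo et al. (2025) derived the drift of order $\rho$ for mini-batch and micro-batch SAM. Luo et al. do not derive the dynamics of RW-SAM. Wen et al. (2023) show that single-sample SAM reduces the Hessian trace through an effect of order $\rho^2$, when all per-sample gradients vanish at the minima. In our setting the gradient noise persists, so the term of order $\rho$ dominates.

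**Flat minima.** Label-noise SGD reduces the Hessian trace (Blanc et al., 2020; Damian et al., 2021). Our reduction to a flow on the minima follows Katzenberger (1991) and Li et al. (2022). Our use of a nondegenerate initialization to certify its limit is in the spirit of Chizat and Bach (2018). Ding et al. (2022) study minimizers of the Hessian trace in matrix recovery. For completion, they prove approximate recovery in nuclear norm from about $N^{3/2}$ uniformly sampled entries of an incoherent low-rank matrix.

**Completion under arbitrary sampling.** The max-norm gives distribution-free guarantees (Srebro and Shraibman, 2005), and Foygel et al. (2012) interpolate between it and the trace norm. The closest statistical work is Foygel et al. (2011). For agnostic learning with a bounded Lipschitz loss, they prove that empirical risk minimization over a weighted trace-norm ball has a cube-root rate, and they improve this by smoothing the weights. Their lower bound exhibits one bad minimizer inside the ball. Our setting is realizable, and our weights depend on both the sample and the solution. Our lower bound covers every solution that the algorithm can select.

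## 3 Theory

### 3.1 Notation and assumption

Throughout, $c$ and $C$ are positive absolute constants, and $\varepsilon,\delta\in(0,1/2]$. We observe $n$ independent entries $(a_i,b_i)\sim\mathcal D$ of a matrix $Y\in\mathbb R^{N\times N}$, with labels $y_i=Y_{a_ib_i}$. The symbols $\hat{\mathbb E}$ and $\hat{\mathbb P}$ denote averages over this sample.

We treat the rows and columns as $2N$ distinct *vertices*. Vertex $v$ has a parameter $z_v\in\mathbb R^{2N}$, and these vectors form the rows of a square matrix $W$. Put $t_v=\|z_v\|^2$. The prediction at $(a,b)$ is $\langle z_a,z_b\rangle$, and

$$\operatorname{err}(W)=\mathbb P_{(a,b)\sim\mathcal D}\big(|\langle z_a,z_b\rangle-Y_{ab}|>1\big).$$

Other tolerances follow by rescaling $Y$.

Let $h_i(W)=\langle z_{a_i},z_{b_i}\rangle$ and $F=\frac12\hat{\mathbb E}(h_i-y_i)^2$, and let $\Gamma=\{F=0\}$. With $A_i=\mathbf e_{a_i}\mathbf e_{b_i}^\top+\mathbf e_{b_i}\mathbf e_{a_i}^\top$, we have $\nabla h_i=A_iW$. The *sharpness of sample* $i$ is

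$$S_i=\|\nabla h_i\|^2=t_{a_i}+t_{b_i}.$$

On $\Gamma$, its average $\hat{\mathbb E}S$ equals $\operatorname{tr}\nabla^2F$.

**Assumption 3.1.** The matrix $Y$ has max-norm at most $K$, where $K\ge1$. That is, $Y_{ab}=\langle z_a^*,z_b^*\rangle$ for vectors with $\|z_v^*\|^2\le K$. It is also *generic*: for every set of entries, the vector of labels is a regular value of the map from $W$ to the corresponding predictions.

Almost every matrix is generic, by Sard's theorem. Genericity makes $\Gamma$ a closed analytic manifold. It also makes all labels nonzero, so $S_i>0$ on $\Gamma$.

**Training model.** We train with label noise. To obtain orthogonal per-sample gradients on every dataset, we use $L$ outputs, started at the same point, and let $L$ grow. The parameter is $x=(W^1,\dots,W^L)$. A training sample is a pair $(i,\zeta)$ with $\zeta\in\{\pm1\}^L$, and

$$f_{i,\zeta}(x)=\frac12\sum_{l=1}^L\big(h_i(W^l)-y_i-L^{-1/2}\zeta_l\big)^2.$$

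At the minima, the covariance of the gradient noise is proportional to the Hessian, as in the discussion of Luo et al. Like them, we smooth the normalization in (1), using $(\|g_{\mathcal I}\|^2+L^{-2})^{1/2}$.

### 3.2 The flow along the minima

Let $\chi$ be the root mean square of $Q$ independent standard Gaussians, with $\chi=1$ if $Q=\infty$. Draw independent uniform indices $i_j$ and independent copies $\chi_j$ of $\chi$. Define

$$q(s)=\mathbb E\,\frac{e^{\lambda\chi_1\sqrt s}}{\big(e^{2\lambda\chi_1\sqrt s}s+\sum_{j=2}^m e^{2\lambda\chi_j\sqrt{S_{i_j}}}S_{i_j}\big)^{1/2}},\qquad q_i=q(S_i).\tag{2}$$

The function $q$ depends on $W$. As $m\to\infty$, the law of large numbers shows that $\sqrt m\,q(s)$ tends to $\mathbb Ee^{\lambda\chi\sqrt s}$ times a positive factor independent of $s$. Such a factor only reparametrizes time in the flow below. For $m=\infty$ we therefore set $q(s)=\mathbb Ee^{\lambda\chi\sqrt s}$.

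Let $P_W$ be the orthogonal projection onto the tangent space of $\Gamma$. The flow is

$$\dot W=-P_W\,\tfrac12\hat{\mathbb E}[q_i\nabla S_i]=-P_W(DW),\qquad D=\operatorname{diag}(d_v),\quad d_v=\frac1n\sum_{i:\,v\in\{a_i,b_i\}}q_i.\tag{3}$$

**Theorem 3.2 (Limiting flow).** *Fix the sample and a finite $m$. Let $W(t)\in\Gamma$ solve (3) on $[0,T]$, and run (1) from $(W(0),\dots,W(0))$. For every $\alpha>0$,*

$$\lim_{L\to\infty}\limsup_{\rho\to0}\limsup_{\eta\to0}\ \mathbb P\Big(\max_{l\le L,\ k\le LT/(\eta\rho)}\|W_k^l-W(k\eta\rho/L)\|>\alpha\Big)=0.$$

For $\lambda=0$, equation (3) is the gradient flow on $\Gamma$ of

$$R_m=\frac1m\,\mathbb E\sqrt{S_{i_1}+\dots+S_{i_m}},\qquad R_\infty=\tfrac12\operatorname{tr}\nabla^2F.$$

The first expression is the regularizer of Luo et al. when per-sample gradients are orthogonal.

The two extreme cases need neither many outputs nor smoothing. With $L=1$, the calculation in Appendix A gives exactly the flow of $R_1$ for 1-SAM. It gives the flow of $R_\infty$ for unnormalized SAM with any micro-batch size.

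**Proposition 3.3 (Opposite directions).** *Fix $W\in\Gamma$ and $0<s<s'$. For $\lambda=0$, the ratio $q(s')/q(s)$ is nondecreasing in $m$, from $\sqrt{s/s'}$ at $m=1$ to $1$ at $m=\infty$. For $m=\infty$, it increases strictly with $\lambda$.*

Thus imitating a small micro-batch would require weights that *decrease* with the gradient norm. To see what each choice costs, we first identify where the flow ends.

**Definition 3.4.** A point $W\in\Gamma$ is *self-consistent* if it minimizes its own weighted sharpness:

$$\hat{\mathbb E}[q_i(W)S_i(W)]\le\hat{\mathbb E}[q_i(W)S_i(W')]\quad\text{for all }W'\in\Gamma.\tag{4}$$

Only the Gram matrix of $W'$ enters (4), so $W'$ may have any number of columns.

**Theorem 3.5 (Limits of the flow).**

1. *If $W(0)\in\Gamma$ is invertible and (3) converges, its limit is self-consistent.*
2. *If $\lambda=0$ or $m=\infty$, then (3) converges from every point of $\Gamma$.*
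3. *For $\lambda=0$, every global minimizer of $R_m$ on $\Gamma$ is self-consistent.*

### 3.3 How many samples stay sharp

Write $\bar w=\mathbb Ee^{\lambda\chi\sqrt{6K}}$, which equals $1$ for m-SAM.

**Theorem 3.6 (Tail of the sharpness).** *At every self-consistent point and for every $M\ge6K$,*

$$\hat{\mathbb P}(S>M)\le C\Big(\frac{K^2}{M^2}\,\bar w\,e^{-\lambda\sqrt M}+\frac{K}{M\sqrt m}\Big).\tag{5}$$

*If $m<\infty$ and $e^{\lambda\sqrt M}\ge18m\bar w$, then also*

$$\hat{\mathbb P}(S>M)\le C\,\frac{\log(2m)}m.\tag{6}$$

Comparing a global minimizer with the ground truth and applying Markov's inequality would give only $O(K/M)$ for $R_\infty$ and $O(\sqrt{K/M})$ for $R_1$. Inequality (5) squares both bounds. The gain comes from a balance condition: the weighted mass of vertices with $t_v$ above $M$ must be matched at the reciprocal scale $K^2/M$ (Lemma B.1).

### 3.4 Sample complexity of m-SAM

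Put
$$\kappa=\frac1\varepsilon+\frac1{m\varepsilon^2}.$$

**Theorem 3.7 (Upper bound).** *Let $\lambda=0$ and $1\le m\le\infty$. For every $\mathcal D$ and every $Y$ satisfying Assumption 3.1, if*

$$n\ge\frac C\varepsilon\Big(K^2N\kappa\log\frac1\varepsilon+\log\frac1\delta\Big),$$

*then with probability at least $1-\delta$ every self-consistent point has error at most $\varepsilon$.*

**Theorem 3.8 (Lower bound).** *Let $\lambda=0$, $1\le m\le\infty$ and $K\ge1$. Suppose that $N\ge K^2\kappa$ and $\varepsilon\le c/\log N$. There are a distribution $\mathcal D$, a matrix $Y$ satisfying Assumption 3.1, and a sample size*

$$n\ge c\,K^2N\kappa/\varepsilon$$

*such that, with probability at least $1-1/N$, every self-consistent point has error greater than $\varepsilon$.*

By Theorem 3.5, both results apply to the limit of the m-SAM flow from every invertible initial minimum, and to all global minimizers of $R_m$. The case $m=\infty$ shows that interpolators of minimum Hessian trace have sample complexity $K^2N\varepsilon^{-2}$, up to one logarithm.

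### 3.5 Sample complexity of RW-SAM

**Theorem 3.9.** *Let $\lambda>0$ and $C\varepsilon^{-1}\log(1/\varepsilon)\le m\le\infty$. Put $M_\lambda=K+\lambda^{-2}\log^2(\bar w/\varepsilon)$. For every $\mathcal D$ and every $Y$ satisfying Assumption 3.1, if*

$$n\ge\frac C\varepsilon\Big(M_\lambda^2N\log\frac1\varepsilon+\log\frac1\delta\Big),$$

*then with probability at least $1-\delta$ every self-consistent point has error at most $\varepsilon$.*

The bounds $a\chi\le a^2+\chi^2/4$ and $\mathbb Ee^{\chi^2/4}\le\sqrt2$ give $\bar w\le\sqrt2e^{6\lambda^2K}$. Hence $\lambda=K^{-1/2}$ yields the rate $K^2N\varepsilon^{-1}\log^5(1/\varepsilon)$ for every $Q\ge1$. With exact norms and $\lambda\ge K^{-1/2}\log(1/\varepsilon)$, only one logarithm remains.

No learner does better, apart from logarithms, when $3\le K\le\sqrt N$. Consider block-diagonal matrices with blocks of side $\lfloor K^2/5\rfloor$ and entries $\pm2$. They have max-norm below $K$, and their signs shatter $\Omega(K^2N)$ entries. Small generic perturbations preserve both facts. A class that shatters $v$ points requires $\Omega(v/\varepsilon)$ samples at small error and failure probability (Ehrenfeucht et al., 1989).

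The separation occurs on a single instance. Take the instance and sample size of Theorem 3.8 for $m=1$. There 1-SAM has error above $\varepsilon$, large-batch SAM has error $\tilde O(\varepsilon^{3/2})$, and large-batch RW-SAM has error $\tilde O(\varepsilon^3)$.

## 4 Conclusion

The micro-batch size controls both how strongly SAM regularizes and which samples it regularizes. In matrix completion, the second effect reverses m-sharpness in the worst case. RW-SAM shifts the regularization the other way, and reaches a rate that m-SAM cannot.

These results concern the endpoint of an idealized flow. They are compatible with small $m$ performing better under a fixed training budget, where strength matters. We analyze the Gibbs weights without the normalization of scores that Luo et al. use in practice, and with directional derivatives in place of finite differences. For finite $m$ and $\lambda>0$ we have not proved that the flow converges. The exact rate of RW-SAM for batches smaller than those in Theorem 3.9 also remains open.

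## A The flow and its limits

**Proof of Theorem 3.2.**

*Step 1: small learning rate.* Each update is a locally Lipschitz function of $x_k$ and depends on finitely many random choices. As $\eta\to0$, the iterates therefore converge in probability to the solution of the mean ODE, uniformly on compact time intervals on which that solution exists (Kushner and Yin, 2003).

This ODE is invariant under permutations of the outputs. By uniqueness, all blocks remain equal, and their common value solves

$$\dot W=-\nabla F(W)-\rho\,b_L(W)+O(\rho^2).\tag{7}$$

Here $b_L$ is any one block of $\mathbb E[\nabla^2f_{\mathcal I}\,\phi]$, and $\phi$ is the normalized perturbation.

*Step 2: the drift on $\Gamma$.* Index a micro-batch by $j=1,\dots,m$. Write $A_j$ for $A_{i_j}$, and put $J_j=A_jW$ and $w_j=e^{\lambda\hat g_j}$. Block $l$ of the gradient of sample $j$ is $-L^{-1/2}\zeta_{jl}J_j$. The corresponding Hessian block is $J_j\otimes J_j-L^{-1/2}\zeta_{jl}A_j$, whose first term has range normal to $\Gamma$. Summing the $L$ equal blocks gives

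$$L\,P_Wb_L=P_W\,\mathbb E\Big[\frac1m\sum_{j,k}\frac{\zeta_j\cdot\zeta_k}L\,\frac{w_kA_jJ_k}{U_L}\Big],\qquad U_L^2=\sum_{j,k}w_jw_k\frac{\zeta_j\cdot\zeta_k}L\langle J_j,J_k\rangle+\frac{(\sum_jw_j)^2}{L^2}.$$

The integrand equals $-m^{-1}\sum_jA_j\sum_lL^{-1/2}\zeta_{jl}\phi^l$, so its norm is at most one.

As $L\to\infty$, we have $\zeta_j\cdot\zeta_k/L\to\mathbf 1_{j=k}$ in probability. Given the indices, the array $(\langle\xi_r,\nabla f_j\rangle)_{r,j}$ is a normalized sum of $L$ independent, identically distributed, bounded centered arrays. Its coordinates are uncorrelated, with variances $S_{i_j}$. By the central limit theorem, the scores converge jointly to $\chi_j\sqrt{S_{i_j}}$. For $Q=\infty$ they equal $\sqrt{S_{i_j}}$.

These limits also hold along any convergent sequence of points of $\Gamma$. Bounded convergence therefore gives

$$L\,P_Wb_L\to P_W\hat{\mathbb E}[q_iA_i^2W]=P_W(DW),$$

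uniformly on compact subsets of $\Gamma$.

*Step 3: small radius.* Work in a compact tubular neighborhood of the trajectory of (3). By genericity, $F$, $\|\nabla F\|^2$ and $\operatorname{dist}(\cdot,\Gamma)^2$ are comparable there. Equation (7) gives $\dot F\le-\frac12\|\nabla F\|^2+O(\rho^2)$, so the distance to $\Gamma$ stays $O(\rho)$.

Let $\Pi$ be the nearest-point projection onto $\Gamma$. On $\Gamma$ its derivative is $P_W$, which annihilates each $\nabla h_i$. Since $\nabla F=\hat{\mathbb E}[(h_i-y_i)\nabla h_i]$, we obtain

$$\frac d{dt}\Pi(W)=-\rho\,P_{\Pi(W)}b_L(\Pi(W))+O(\rho^2).$$

Rescale time by $\rho/L$. The vector field in (3) is locally Lipschitz, so Step 2 and Grönwall's inequality give the claimed convergence up to the exit time from the neighborhood. They also rule out an exit for large $L$ and small $\rho$. ∎

**Proof of Proposition 3.3.** For $\lambda=0$ and finite $m$,

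$$q(s)=\pi^{-1/2}\int_0^\infty e^{-ts}\,(\hat{\mathbb E}e^{-tS})^{m-1}\,t^{-1/2}\,dt.$$

Thus $q(s')/q(s)$ is the mean of $e^{-t(s'-s)}$ under the probability measure proportional to this integrand. Increasing $m$ by one tilts the measure by $\hat{\mathbb E}e^{-tS}$. Both functions decrease in $t$, so they are nonnegatively correlated and the mean cannot decrease. The endpoint values follow from the definition of $q$.

For $m=\infty$, let $\psi(x)=\log\mathbb Ee^{x\chi}$, which is convex and strictly increasing. The logarithm of the ratio has $\lambda$-derivative $\sqrt{s'}\psi'(\lambda\sqrt{s'})-\sqrt s\,\psi'(\lambda\sqrt s)>0$. ∎

**Lemma A.1 (Certificate).** *A point $W\in\Gamma$ is self-consistent if and only if there is $\mu\in\operatorname{span}\{A_i\}$ such that $\Lambda=D-\mu$ satisfies $\Lambda\succeq0$ and $\Lambda W=0$.*

*Proof.* Condition (4) says that $WW^\top$ minimizes $\langle D,Z\rangle$ over matrices $Z\succeq0$ with the prescribed observed entries. This program has the strictly feasible point $WW^\top+I$. The stated conditions are therefore necessary and sufficient by semidefinite duality. ∎

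**Proof of Theorem 3.5.**

(1) The normal space of $\Gamma$ is spanned by the matrices $A_iW$, which are linearly independent for distinct entries. Hence (3) reads $\dot W=-\Lambda(W)W$, where $\Lambda=D-\mu$ is continuous on $\Gamma$ and $\mu\in\operatorname{span}\{A_i\}$. If $W(t)\to W_\infty$, then $\Lambda(t)\to\Lambda_\infty$ and $\Lambda_\infty W_\infty=0$.

Since $W(0)$ is invertible, $W(t)$ is a fundamental matrix of the linear system $\dot x=-\Lambda(t)x$. All solutions of this system are therefore bounded.

Suppose that $\Lambda_\infty$ has negative eigenvalues, and let $-\alpha$ be the one closest to zero. Split $x=x_-+x_+$ along the negative and nonnegative eigenspaces, and put $\Phi=\|x_-\|^2-\|x_+\|^2$. Choose $t_0$ so that $\|\Lambda(t)-\Lambda_\infty\|_{\rm op}\le\alpha/4$ for $t\ge t_0$. At such times, whenever $\Phi>0$,

$$\dot\Phi\ge2\alpha\|x_-\|^2-\tfrac\alpha2\|x\|^2\ge\alpha\Phi.$$

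A solution with $\Phi(t_0)>0$ is then unbounded, a contradiction. So $\Lambda_\infty\succeq0$, and Lemma A.1 applies.

(2) In both cases (3) is a gradient flow. Its potential is $R_m$ if $\lambda=0$, and $\frac12\hat{\mathbb E}\int_0^{S}\mathbb Ee^{\lambda\chi\sqrt s}\,ds$ if $m=\infty$. These functions are analytic on $\Gamma$. On their sublevel sets all observed vertices are bounded, and unobserved vertices do not move. A bounded gradient trajectory of an analytic function on a closed analytic submanifold converges (Łojasiewicz, 1984).

(3) As a function of $Z=WW^\top$, the regularizer $R_m$ has gradient $D/2$. The feasible matrices $Z$ form a convex set, so first-order optimality is exactly (4). ∎

## B Proof of Theorem 3.6

**Lemma B.1 (Balance between scales).** *At a self-consistent point, for every $M\ge6K$,*

$$\hat{\mathbb E}[qS;\ S>M]\le8\,\hat{\mathbb E}\big[q\min(S,4K^2/M);\ S\le6K\big].\tag{8}$$

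*Proof.* Take $\mu$ from Lemma A.1. Conjugate $D-\mu\succeq0$ by the diagonal matrix that is $+1$ on rows and $-1$ on columns. This gives $D+\mu\succeq0$. By polarization,

$$|\langle X,\mu X'\rangle|\le\langle X,DX\rangle^{1/2}\langle X',DX'\rangle^{1/2}\tag{9}$$

for all matrices $X,X'$ of equal width.

Let $\mathcal H=\{v:t_v>M/2\}$ and $\mathcal L=\{v:t_v\le2K^2/M\}$, and put $\mathcal E=\sum_{v\in\mathcal H}d_vt_v$. We have $DW=\mu W$. Moreover, $W$ and the ground truth agree on the support of $\mu$. Therefore

$$\mathcal E=\sum_{v\in\mathcal H,\,v'\in\mathcal L}\mu_{vv'}\langle z_v,z_{v'}\rangle+\sum_{v\in\mathcal H,\,v'\notin\mathcal L}\mu_{vv'}\langle z_v^*,z_{v'}^*\rangle.$$

Apply (9) to each sum, using $\sum_{v\in\mathcal H}d_v\le2\mathcal E/M$ in the second:

$$\mathcal E\le\sqrt{\mathcal E}\,\Big(\sum_{v\in\mathcal L}d_vt_v\Big)^{1/2}+\sqrt{\mathcal E}\,\Big(\frac{2K^2}M\sum_{v\notin\mathcal L}d_v\Big)^{1/2}.$$

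Thus $\mathcal E\le2\sum_vd_v\min(t_v,2K^2/M)$. A sample with $S>M$ has an endpoint in $\mathcal H$ with $t_v\ge S/2$. Writing $s_M=4K^2/M$, we get

$$\hat{\mathbb E}[qS;\ S>M]\le2\mathcal E\le4\,\hat{\mathbb E}[q\min(S,s_M)].\tag{10}$$

It remains to remove the samples with $S>M_0:=6K$ from the right side. Since $s_{M_0}=M_0/9$, at $M=M_0$ they contribute at most half of the left side. This proves (8) for $M_0$.

For $M\ge M_0$, their contribution to the right side of (10) is at most

$$\frac{4s_M}{M_0}\hat{\mathbb E}[qS;\ S>M_0]\le\frac{32s_M}{M_0}\hat{\mathbb E}[q\min(S,s_{M_0});\ S\le M_0]\le\frac{32}9\hat{\mathbb E}[q\min(S,s_M);\ S\le M_0].$$

Since $4+32/9<8$, inequality (8) follows. ∎

**Proof of Theorem 3.6.** Let $\alpha=\hat{\mathbb P}(S>M)$ and $s=4K^2/M$. Let $p=\inf_Q\mathbb P(\chi\ge1)$, which is positive by the central limit theorem. For $m=\infty$, inequality (8) gives $p\alpha Me^{\lambda\sqrt M}\le8s\bar w$, which proves (5).

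For finite $m$, draw a micro-batch as in (2) and abbreviate $S_{i_j}$ to $S_j$. Put

$$w_j=e^{\lambda\chi_j\sqrt{S_j}},\quad X_j=w_j^2S_j,\quad T=\sum_{j\ge2}X_j,\quad U^2=X_1+T,\quad X_*=Me^{2\lambda\sqrt M},\quad\Theta=\mathbb E\sqrt{\frac{X_*}{X_*+T}}.$$

Then $\hat{\mathbb E}[q\,\varphi(S)]=\mathbb E[w_1\varphi(S_1)/U]$ for every function $\varphi$.

*Proof of (5).* The left side of (8) is $\mathbb E[\sqrt{S_1}\sqrt{X_1/(X_1+T)};\,S_1>M]$. Restricting to $\chi_1\ge1$ shows that it is at least $p\alpha\sqrt M\,\Theta$. We split the expectation on the right side of (8) into two parts.

- On $\{U^2\ge X_*\}$ we have $X_*+T\le2U^2$. Since $T$ is independent of $(S_1,\chi_1)$, this part is at most $\sqrt2\,s\bar w\,\Theta/\sqrt{X_*}$.
- On $\{U^2<X_*\}$ we use $w_1\min(S_1,s)\le\sqrt{sX_1}$. By exchangeability and $\sum_j\sqrt{X_j}\le\sqrt m\,U$, this part is at most $\sqrt{s/m}\,\mathbb P(T<X_*)\le\sqrt{2s/m}\,\Theta$.

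Dividing by $p\sqrt M\,\Theta$ gives (5).

*Proof of (6).* Let $Z=\sum_{j:S_j\le6K}\sqrt{X_j}$. Apply (8) at level $6K$ and sum over the micro-batch. Use $w_jS_j\ge\sqrt{KX_j}$ on the left and $w_j\min(S_j,K)\le\sqrt{KX_j}$ on the right. This gives

$$\mathbb E\Big[\frac{\sum_j\sqrt{X_j}-Z}U\Big]\le8\,\mathbb E\frac ZU.$$

Since $\sum_j\sqrt{X_j}\ge U$, we obtain $\mathbb E[Z/U]\ge1/9$.

We always have $Z/U\le\sqrt m$, and $\mathbb EZ\le m\bar w\sqrt{6K}$. Also $U^2\ge X_*$ as soon as one sample has $S_j>M$ and $\chi_j\ge1$. Hence

$$\tfrac19\le m\bar we^{-\lambda\sqrt M}+\sqrt m\,e^{-p\alpha m}.$$

The first term is at most $1/18$ by hypothesis, so $\alpha\le\log(18\sqrt m)/(pm)$. ∎

## C Proofs of the upper bounds

The next lemma is a standard margin argument. It discretizes by random projection (Arriaga and Vempala, 2006), using the hyperplane rounding of Goemans and Williamson (1995).

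**Lemma C.1.** *Let $M\ge1$ and $n\ge C\varepsilon^{-1}(M^2N\log(1/\varepsilon)+\log(1/\delta))$. With probability at least $1-\delta$, every $W\in\Gamma$ with $\hat{\mathbb P}(S>M)\le\varepsilon/8$ has $\operatorname{err}(W)\le\varepsilon$.*

*Proof.* Let $k=\lceil2\pi^2M^2\log(16/\varepsilon)\rceil$. A *code* assigns to each vertex either a mark or a string in $\{\pm1\}^k$. At an entry with unmarked endpoints it predicts $M\cos(\pi\theta)$, where $\theta$ is the fraction of positions at which the two strings differ. It *fails* at an entry if an endpoint is marked or the prediction is more than $1/2$ from the label.

There are $(2^k+1)^{2N}$ codes. By Chernoff's inequality and a union bound, the following holds with probability at least $1-\delta$: every code with failure probability above $3\varepsilon/4$ fails on more than a $3\varepsilon/8$ fraction of the sample.

Given $W$, mark the vertices with $t_v>M$. Pad the other vectors to squared norm $M$, using one new coordinate for rows and another for columns. This preserves predictions. Encode each padded vector by the signs of its inner products with $k$ independent Gaussian vectors.

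Two signs differ with probability equal to the angle between the vectors divided by $\pi$. By Hoeffding's inequality, at each unmarked entry the code differs from the prediction of $W$ by more than $1/2$ with probability at most $2e^{-k/(2\pi^2M^2)}\le\varepsilon/8$. So for some outcome, these inaccurate entries have mass at most $\varepsilon/4$ under $\mathcal D+\hat{\mathbb P}$.

This code fails on at most a $3\varepsilon/8$ fraction of the sample, so its failure probability is at most $3\varepsilon/4$. Wherever $W$ errs by more than one, the code fails or is inaccurate. Thus $\operatorname{err}(W)\le\varepsilon$. ∎

**Proof of Theorem 3.7.** Take $M=C'K\sqrt\kappa$ for a large constant $C'$. Then (5) gives $\hat{\mathbb P}(S>M)\le\varepsilon/8$, and Lemma C.1 applies. ∎

**Proof of Theorem 3.9.** Take $M=C'M_\lambda$ with $C'$ large, so that $e^{\lambda\sqrt M}\ge18\bar w\varepsilon^{-2}$. If $m\ge\varepsilon^{-2}$, then (5) gives $\hat{\mathbb P}(S>M)\le\varepsilon/8$. Otherwise (6) applies, and it gives the same bound because $m\ge C\varepsilon^{-1}\log(1/\varepsilon)$. Now apply Lemma C.1. ∎

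## D Proof of Theorem 3.8

We attach rarely sampled vertices to frequently sampled ones. m-SAM keeps the frequent vectors short, which forces the rare vectors to be long and nearly parallel to them. Small labels between frequent vertices are then amplified into large, wrong predictions between rare vertices.

### D.1 Construction

Fix a small absolute constant $\beta>0$. In this appendix, $c$ and $C$ do not depend on $\beta$. The constant in the statement of the theorem is chosen after $\beta$. Put

$$\omega=3\varepsilon,\qquad K_0=K/4,\qquad\kappa_0=\max\{\omega^{-1},(m\omega^2)^{-1}\},$$

so that $\kappa/18\le\kappa_0\le\kappa$. Define two scales $s$ and $M$, a block size $\Delta$, a number of blocks $B$ and the sample size by

$$sM=K_0^2,\qquad M/s=\beta^2\kappa_0,\qquad\Delta=\lfloor\beta M^2\rfloor,\qquad B=\Big\lfloor\frac N{3\Delta}\Big\rfloor,\qquad n=\Big\lceil\frac{\beta B\Delta^2}\omega\Big\rceil.$$

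The hypotheses ensure that $\omega\le\beta$, $s\le K_0\le M$ and $B\ge1$. They also make $\beta\Delta$ and $\beta^2/\omega$ larger than any fixed multiple of $\log N$. For fixed $\beta$, the sample size is of order $K^2N\kappa/\varepsilon$.

A *chain* is a path of three vertices: an anchor $o$, a hub $r$ and a leaf $u$. Each block contains $\Delta$ chains whose hub is a column and $\Delta$ chains whose hub is a row. It thus uses $3\Delta$ rows and $3\Delta$ columns. A *pair* $(a,b)$ consists of one chain of each kind from the same block. We give each pair a sign $\sigma_{ab}$, to be chosen in Step 4.

The distribution $\mathcal D$ is uniform within each of four types of entry.

| Type | Entry | Total mass | Label |
|:-:|:--|:-:|:--|
| 1 | anchor and hub of a chain | $1-\beta-2\omega$ | in $[s/2,s]$ |
| 2 | hub and leaf of a chain | $\omega$ | in $[K_0/2,K_0]$ |
| 3 | the hubs of a pair | $\beta$ | in $\sigma_{ab}\,\Delta^{-1/2}[s/2,s]$ |
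| 4 | the leaves of a pair | $\omega$ | magnitude at most $\min(1,s/\sqrt\Delta)$ |

We use one elementary fact.

**(F)** A matrix whose rows have Euclidean norm at most $R$ is a matrix of inner products between vectors of squared norm at most $R$. Indeed, take the rows divided by $\sqrt R$ and the coordinate vectors multiplied by $\sqrt R$.

Any labels in the stated ranges can be realized with separate coordinates for the four types. For types 1 and 2, use one coordinate per entry. For types 3 and 4, use (F) with $R=s$. The coordinates of one type contribute nothing to entries of another type.

If each type 1 and type 2 label is split evenly between its endpoints, all squared norms are at most $3K_0<K$. Choose labels in the interiors of their ranges, extend them to a matrix in this way, and perturb that matrix slightly to make it generic. This defines $Y$, which satisfies Assumption 3.1.

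Alternatively, in the type 2 coordinates give each hub squared norm $s$, so that its leaf has squared norm at most $M$. This yields an interpolator $W^\circ$ with

$$S^\circ\le6s\ \text{ on types 1 and 3},\qquad S^\circ\le5M\ \text{ on types 2 and 4}.\tag{11}$$

Let $\nu=1/(2B\Delta)$ be the reciprocal of the number of chains. Each chain expects at least $\beta\Delta/2$ samples of each type, and each type 3 entry is expected at least $\beta^2/\omega$ times. By Chernoff's inequality and a union bound, the following hold with probability at least $1-1/N$:

- Every entry of types 1, 2 and 3 is observed.
- At every chain, type 1 has empirical mass at least $\nu/4$, and type 2 has mass between $\omega\nu/2$ and $2\omega\nu$.
- At every chain, types 3 and 4 have empirical mass at most $4\beta\nu$ and $4\omega\nu$, respectively. In particular, each leaf has at most $4\beta\Delta$ observed entries of type 4.

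We work on this event and fix any self-consistent $W$.

### D.2 Analysis

For $\lambda=0$, the function $q(t)$ is nonincreasing and $\sqrt t\,q(t)$ is nondecreasing. Consequently,

$$q(t')\le q(t)\max\{1,\sqrt{t/t'}\}\qquad\text{for all }t,t'>0.\tag{12}$$

**Step 1: no hub is too short.** The hub is the only neighbor of its anchor, so Lemma A.1 gives $d_oz_o=\mu_{or}z_r$. It also gives $\mu_{or}^2\le d_od_r$. Thus $x=t_o/t_r$ satisfies $x\le d_r/d_o$.

The other samples at $r$ have mass at most $6\beta\nu$ and sharpness at least $t_r$. By (12),

$$x\le1+24\beta\,\frac{q(t_r)}{q(t_o+t_r)}\le1+24\beta\sqrt{1+x}.$$

For $\beta\le1/24$ this forces $x\le3$. The type 1 constraint gives $t_ot_r\ge s^2/4$. Hence $t_r\ge s/4$ for every hub.

**Step 2: most hubs are short.** Let $H=\nu\sum_r\sqrt{t_r/s}$. We show that $H\le C$.

The type 2 constraint gives $t_u\ge sM/(4t_r)$. By (12) and Step 1, every sample at $u$ has weight at most $2q(M)\sqrt{t_r/s}$. Summing over leaves,

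$$\sum_ud_u\le12\,\omega\,q(M)H.\tag{13}$$

Samples of types 1 and 3 have weight at most $2q(s)$. Applying (4) to $W^\circ$ and using (11) gives

$$\hat{\mathbb E}[qS]\le Cs\,q(s)+C\omega Mq(M)H.\tag{14}$$

*Suppose that $\kappa_0=1/\omega$.* Then $\omega M=\beta^2s$, and $q(M)\le q(s)$. The type 1 samples and Step 1 give

$$\hat{\mathbb E}[qS]\ge\frac\nu4\sum_rt_rq(t_r)\ge\frac18s\,q(s)H.$$

So (14) yields $H\le C+C\beta^2H$.

*Suppose that $\kappa_0=1/(m\omega^2)$.* Then $m$ is finite and $q(M)\le M^{-1/2}$, so $\omega Mq(M)\le\beta\sqrt{s/m}$. At least a quarter of the samples have $S\ge s/4$. For $J\sim\operatorname{Bin}(m-1,1/4)$ we have $\mathbb E(1+J)^{-1}\le4/m$, so

$$q(s)\le2s^{-1/2}\,\mathbb E(1+J)^{-1/2}\le4/\sqrt{ms}.$$

By Cauchy–Schwarz,

$$\hat{\mathbb E}[qS]=R_m\ge m^{-1/2}\,\hat{\mathbb E}\sqrt S\ge\tfrac14\sqrt{s/m}\,H.$$

So (14) yields $H\le C+C\beta H$.

In both cases $H\le C$ for small $\beta$. By Markov's inequality, there is an absolute constant $C_1$, independent of $\beta$, such that $t_r\le C_1s$ for at least 99% of the chains.

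**Step 3: most leaves are nearly parallel to their hubs.** Let $y_u$ be the type 2 label at $u$. Write

$$z_u=z_u^\parallel+z_u^\perp,\qquad z_u^\parallel=\frac{y_u}{t_r}z_r,\qquad\langle z_u^\perp,z_r\rangle=0.$$

Step 1 gives $\|z_u^\parallel\|^2\le4M$. Since all type 3 entries are observed, it also gives $|\langle z_{u_a}^\parallel,z_{u_b}^\parallel\rangle|\le16M/\sqrt\Delta$ for every pair.

We build a competitor. Keep the anchors and hubs, and replace each leaf by $z_u^\parallel$. Only type 4 constraints can now be violated. The matrix of their residuals has entries of magnitude at most $17M/\sqrt\Delta$, with at most $4\beta\Delta$ nonzero entries in each row. By (F), new coordinates on the leaves correct all residuals and add at most $34\sqrt\beta M$ to each squared norm.

By (4), (13) and Step 2,

$$\sum_ud_u\|z_u^\perp\|^2\le34\sqrt\beta\,M\sum_ud_u\le C\sqrt\beta\,\omega Mq(M).\tag{15}$$

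Consider a chain with $t_r\le C_1s$, and put $x=\|z_u^\perp\|^2/M$. Its type 2 entry has sharpness at most $(C_1+4+x)M$. By (12),

$$d_u\|z_u^\perp\|^2\ge\frac{\omega\nu}2\,Mq(M)\,\frac x{\sqrt{C_1+4+x}}.$$

The last factor increases with $x$. So (15) shows that the fraction of chains with $t_r\le C_1s$ and $x>\beta^{1/4}$ is at most $C\beta^{1/4}\le1/100$.

Call a chain *regular* if $t_r\le C_1s$ and $\|z_u^\perp\|^2\le\beta^{1/4}M$. Call a pair regular if both of its chains are. At least 98% of the chains, and hence at least 96% of the pairs, are regular.

**Step 4: many predictions are wrong.** For a regular pair,

$$\langle z_{u_a},z_{u_b}\rangle=\sigma_{ab}\ell_{ab}+E_{ab},\qquad E_{ab}=\langle z_{u_a}^\parallel,z_{u_b}^\perp\rangle+\langle z_{u_a}^\perp,z_{u_b}\rangle,$$

where

$$\ell_{ab}\ge\frac{K_0^2/4}{C_1^2s^2}\cdot\frac s{2\sqrt\Delta}=2\tau,\qquad\tau:=\frac M{16C_1^2\sqrt\Delta}.$$

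Since $\Delta\le\beta M^2$, we have $\tau\ge2$ for small $\beta$.

Set $E_{ab}=0$ on irregular pairs. The nuclear norm of a product is at most the product of the Frobenius norms. Regular leaves have squared norm at most $5M$, so in each block

$$\|E\|_*\le2\Delta\sqrt{5M}\sqrt{\beta^{1/4}M}\le R_*:=5\beta^{1/8}M\Delta.$$

Let $\varphi(x)$ be $-x/\tau$ clipped to $[-1,1]$. If the leaf entry of a regular pair is predicted within one of its label, the prediction has magnitude at most $2\le\tau$. Then $\sigma_{ab}E_{ab}\le-\tau$, so $\sigma_{ab}\varphi(E_{ab})=1$. Among regular pairs, the number of correct predictions minus the number of wrong ones is therefore at most

$$\Xi(\sigma)=\sum_{\text{blocks}}\ \sup_{\|E\|_*\le R_*}\sum_{a,b}\sigma_{ab}\varphi(E_{ab}).$$

This quantity depends only on the signs, and Steps 1–3 hold for every choice of signs.

Take independent uniform signs. The contraction principle (Ledoux and Talagrand, 1991) states that applying a Lipschitz function to each coordinate multiplies an expected Rademacher supremum by at most its Lipschitz constant. A random $\Delta\times\Delta$ sign matrix has expected operator norm at most $C\sqrt\Delta$. Hence

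$$\mathbb E\,\Xi\le CB\,\tau^{-1}R_*\sqrt\Delta\le C\beta^{1/8}B\Delta^2.$$

For small $\beta$ we can thus fix the signs, before drawing the sample, so that $\Xi\le0.16\,B\Delta^2$.

It follows that at least a fraction $(0.96-0.16)/2=0.4$ of the type 4 entries are predicted wrongly. Hence $\operatorname{err}(W)\ge0.4\,\omega>\varepsilon$ for every self-consistent $W$. ∎
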